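# Cross-Price Elasticities with Unknown Competitors: Orthogonal Estimation and Minimax Rates in Short Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Double ML estimates a cross-price elasticity by regressing a product's sales residual on the average price residual of its competitors. We ask how well this elasticity can be estimated when the competitors are unknown and the panel is too short to find them. There are $I$ products, each with $k$ competitors, and $T$ periods. We propose a *product score* whose mean is zero at the true elasticity for every pair of products, whether or not they compete. With exact residuals, it gives an error of order $(IT)^{-1/2}+e^{-cT}$ under sequential exogeneity, however large $I$ is. We also bound the effect of first stage errors. For Gaussian residuals we find the minimax rate for all $I$ and $T$, up to a factor $T^{3/2}$. If competitors' prices have partial $R^2$ equal to $r$, the rate is $(1-r/k)^{T/2}$ in short panels and an explicit power of $I$ when $T\asymp\log I$. This power reaches its oracle value exactly at $T=2k\log I/\log\{1/(1-r)\}$. At any fixed fraction of that length, the elasticity is estimable at a polynomial rate, although no method can name a competitor for more than a vanishing share of products.

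## 1 Introduction

A firm that changes the price of one product moves the sales of others. To measure this effect, the economist usually starts from a list of the products that compete with each item. The list is taken from a catalogue or chosen by judgment, and the resulting elasticity depends on its being correct.

Chernozhukov, Goldman, Semenova and Taddy (2018), henceforth CGST, show how machine learning can replace judgment in the choice of controls for demand panels; see also Semenova et al. (2023). Their Example 2 models cross-price effects through the average price over a set $C_i$ of competitors of product $i$. The controls are learned, but the sets $C_i$ are given. We ask what it costs not to know them.

Two strategies suggest themselves. The first aggregates residual sales and prices over the whole catalogue. This needs no list, but it reduces each period to one observation and converges at rate $T^{-1/2}$. The second estimates the sets $C_i$ and then treats them as known. This cannot work until $T$ exceeds a multiple of $\log I$, and the multiple is large when cross-price effects explain little of the variation in sales.

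We show that much faster convergence is possible below that length. Under a leave-one-out average, the effect of one product's price on another's sales is either zero or a common number $b$. Each possibility has its own Double ML score. We evaluate the first score in one period and the second in the next, and multiply them. One of the two factors has conditional mean zero, so the product is a valid moment for every pair. False competitors therefore add variance but do not bias the moment. A crude screening step removes all but an exponentially small fraction of them. This suffices for an exponentially small error, even when almost every retained pair is false.

We then determine the best possible rate for Gaussian residuals. It is governed by an explicit effective sample size $J$. In short panels $J$ grows geometrically in $T$ and does not depend on $I$. As $T$ passes through the scale $\log I$, it rises continuously to $I$. The product score attains this rate when pairs are screened by likelihood.

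Manresa (2016) and de Paula, Rasul and Souza (2025) study unknown networks in panels by estimating the links. Theorem 3.4(b) shows that links cannot be estimated in the range of $T$ that mainly concerns us. Other approaches use many small networks (Lewbel, Qu and Tang, 2023), a noisy measurement of the network (Li, de Paula and Wang, 2026), or an experiment with known baseline outcomes (Yu et al., 2022). Boot and Juodis (2026) and Cai, Li and Guo (2026) test for the presence of spillovers without identifying the network. We estimate their size.

The closest statistical work concerns broken samples (DeGroot and Goel, 1980), which resemble the case $k=1$. Bai and Hsing (2005) prove impossibility results in fixed dimension. Jiao, Wu and Xu (2025) find sharp detection thresholds in growing dimension, and Gong, Wu and Xu (2026) treat an unknown regression vector. We know of no earlier result giving the exponential estimation rate or its continuation to $T\asymp\log I$.

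Several ingredients are borrowed. For $k=1$, the exponent in $J$ is the channel resolvability exponent (Hayashi, 2006; Parizi, Telatar and Merhav, 2017), and we use the truncation method of that literature. The length at which $J$ reaches $I$ is the fixed-$k$ form of the support recovery threshold of Reeves, Xu and Zadik (2019). Using one noisy measurement as an instrument for another is classical (Griliches and Hausman, 1986). Rounding a pilot estimator is Le Cam's device.

Section 2 introduces the model and the estimator. Section 3 states the results, and Section 4 discusses the first stage and the scope of the results. Proofs are in the appendices.

## 2 Motivating Example and the Product Score

### 2.1 Motivating Example

**Example 1 (Demand with Unknown Competitors).** Let $Y_{it}$ and $P_{it}$ be the log sales and log price of product $i\in[I]$ in period $t\in[T]$, and let $N=IT$. Suppose

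$$
Y_{it}=\alpha_0P_{it}+\gamma_0\,\frac1k\sum_{j\in C_i}P_{jt}+g_{i0}(Z_{it})+U_{it},\qquad P_{it}=p_{i0}(Z_{it})+V_{it}.
$$

The controls $Z_{it}$ may include lagged prices and sales. The target is the cross-price elasticity $\gamma_0$. This is the homogeneous case of Example 2 in CGST, except that the sets $C_i\subset[I]\setminus\{i\}$ are unknown. Their common size $k$ is fixed and known.

### 2.2 The Econometric Model

Let $\Phi_t$ contain the data on all products before period $t$ and the controls of period $t$. The sales residual $\tilde Y_{it}=Y_{it}-\mathbb E[Y_{it}\mid\Phi_t]$ satisfies

$$
\tilde Y_{it}=\alpha_0V_{it}+\sum_{j\ne i}B_{ij}V_{jt}+U_{it},\qquad B_{ij}=b\,1\{j\in C_i\},\qquad b=\gamma_0/k. \tag{2.1}
$$

We call $(i,j)$ a *link* if $j\in C_i$. A first stage supplies estimated residuals, and we form their products across items:

$$
\widehat V_{jt}=V_{jt}+\delta^P_{jt},\qquad \widehat Y_{it}=\tilde Y_{it}+\delta^Y_{it},\qquad \xi_{ijt}=\widehat Y_{it}\widehat V_{jt}\quad(i\ne j).
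$$

Suppose the residuals are exact and the $V_{jt}$ are conditionally uncorrelated with unit variance. Then $\mathbb E[\xi_{ijt}\mid\Phi_t]=B_{ij}$, so for every pair

$$
\mathbb E\big[\xi_{ijt}\,(\xi_{ij,t+1}-b)\mid\Phi_t\big]=B_{ij}(B_{ij}-b)=0. \tag{2.2}
$$

The expression inside the expectation is the product score.

### 2.3 The Product Score Recipe

**Definition 2.1 (Product Score Estimator).**

1. Use the first $T_0$ periods, by any method, to choose a list $\mathcal A$ of pairs $(i,j)$ with $i\ne j$.
2. Let $H=\lfloor (T-T_0)/2\rfloor\ge1$. For $h\in[H]$, set $s=T_0+2h-1$ and
$$
D_h=\sum_{(i,j)\in\mathcal A}\xi_{ijs},\qquad R_h(x)=\sum_{(i,j)\in\mathcal A}\xi_{ijs}(\xi_{ij,s+1}-x).
$$
3. Let $\widehat b$ be $\sum_hR_h(0)/\sum_hD_h$, truncated to the interval $[-K,K]$ of Assumption 3.1. Set $\widehat b=0$ if the denominator vanishes. Report $\widehat\gamma=k\widehat b$.

## 3 Theoretical Results

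### 3.1 High-Level Assumptions

Fix a known constant $K\ge10k(k+1)$. Unless stated otherwise, the positive constants $c,\bar c$ and those hidden in $\lesssim$ depend only on $(k,K)$. Let

$$
d_j=\#\{i:j\in C_i\},\qquad \kappa_i=\sum_{j\in C_i}d_j .
$$

**Assumption 3.1 (Competitors).** $|\alpha_0|\le K$, $1/K\le|b|\le K$, and $\sum_jd_j^2\le KI$.

We call sets $(C_i)$ with the last property *admissible*. The condition limits how many products share a competitor. It holds, for instance, when the catalogue splits into groups of size $k+1$. Note that $\kappa_i\ge1$ and $\sum_i\kappa_i=\sum_jd_j^2\le KI$.

**Assumption 3.2 (Sequential Exogeneity).** Given $\Phi_t$, the $V_{it}$ are independent across $i$, with mean zero and variance one. Given $\Phi_t$ and $V_t=(V_{it})_i$, the $U_{it}$ are independent across $i$, with mean zero. All these conditional laws are sub-Gaussian with variance proxy $K^2$.

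The distributions are unknown and may depend on the past. The variance of $U_{it}$ may also depend on current prices. We assume neither stationarity nor mixing.

**Assumption 3.3 (First Stage).** The errors $\delta^P_{it}$ and $\delta^Y_{it}$ are $\Phi_t$-measurable, with $|\delta^P_{it}|\le\mathbf m_N\le K$ and $|\delta^Y_{it}|\le\mathbf l_N\le K$.

Measurability holds when the first stage is trained on earlier data.

### 3.2 General Residual Distributions

Let $M$ be the number of links in $\mathcal A$, and let $\omega=1+\sqrt I(\mathbf m_N+\mathbf l_N)$. Set $w_{ij}=\kappa_i$ for links and $w_{ij}=\omega^2\kappa_i$ for other pairs. Define

$$
A=\sum_{(i,j)\in\mathcal A}w_{ij},\qquad \Delta=\frac{\sqrt{A/H}+|\mathcal A|\,\mathbf m_N\mathbf l_N}{M},
$$

with $\Delta=\infty$ if $M=0$. With exact residuals and bounded $d_j$, we have $A\asymp|\mathcal A|$.

**Theorem 3.1 (Product Score).** *Let Assumptions 3.1–3.3 hold, and let $\mathcal A$ be any $\Phi_{T_0+1}$-measurable list.*

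*(a) $\mathbb E[\,|\widehat\gamma-\gamma_0|\mid\Phi_{T_0+1}]\lesssim\Delta$.*

*(b) Suppose also that $\mathbf m_N=\mathbf l_N=0$, $\max_jd_j\le K$ and $\mathcal A\neq\emptyset$. Let $(V_t,U_t)$ be independent of $\Phi_t$ and identically distributed over $t$, with $\operatorname{Var}(U_{it}\mid V_t)\ge K^{-2}$. Then, as $H\to\infty$,*

$$
\mathcal T(b)\to_dN(0,1),\qquad\text{where}\quad \mathcal T(x)=\frac{\sum_hR_h(x)}{\{\sum_hR_h(x)^2\}^{1/2}} .
$$

*If also $\Delta\to_P0$, then for each fixed critical value $z_0$ the confidence set $\{kx:|\mathcal T(x)|\le z_0\}$ has diameter $O_P(\Delta)$.*

The leading term of $\Delta$ compares the number of links with the *square root* of the length of the list. The share of links in the list may therefore tend to zero. Coverage in part (b) places no condition on that share.

**Definition 3.1 (Threshold Screening).** Take $T_0=\lfloor T/2\rfloor$ and

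$$
\mathcal A=\Big\{(i,j):\Big|T_0^{-1}\sum_{t\le T_0}\xi_{ijt}\Big|\ge\frac1{2K}\Big\}.
$$

**Theorem 3.2 (Exponential Rate).** *Let Assumptions 3.1–3.3 hold, with $T\ge4$ and $\mathbf m_N\mathbf l_N\le1/(4K)$. Under threshold screening,*

$$
\mathbb E|\widehat\gamma-\gamma_0|\lesssim\frac1{\sqrt N}+\mathbf m_N\mathbf l_N+e^{-cT}\big(1+\sqrt I\,\mathbf m_N\big)\big(1+\sqrt I\,\mathbf l_N\big).
$$

The first two terms are the usual Double ML terms for known competitors. With exact residuals, not knowing the competitors adds at most $e^{-cT}$, uniformly in $I$.

### 3.3 Gaussian Residuals

To find the exact exponent, we specify the distribution.

**Assumption 3.4 (Gaussian Benchmark).** The residuals $(\tilde Y_{it},V_{it})$ are observed. The variables $V_{it}\sim N(0,1)$ and $U_{it}\sim N(0,\sigma^2)$ are all independent. The sets $(C_i)$ are admissible, and the unknown $\theta=(\alpha_0,b,\sigma)$ lies in

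$$
\Theta=\{|\alpha_0|\le K,\ \ 1/K\le|b|\le K,\ \ 1/K\le\sigma\le K\}.
$$

Let $\tau^2=kb^2+\sigma^2$. The partial $R^2$ of $m$ competitors' prices is $r_m=mb^2/\tau^2$, and we write $r=r_k$. Define

$$
\ell(x)=-\log(1-x),\qquad \psi(u,x)=\tfrac u2\,\ell(x)+\tfrac12\,\ell(u^2x).
$$

**Definition 3.2 (Effective Sample Size).**

$$
q_m=\min_{0\le u\le1}I^{-mu}e^{T\psi(u,r_m)},\qquad q=q_1\vee q_k,\qquad J=Iq. \tag{3.1}
$$

Since $\psi\ge0$, and by taking $u=0$ or $u=1$, we have $1\le J\le I\wedge(1-r)^{-T}$.

#### 3.3.1 Estimation

For a product $i$ and a set $S\not\ni i$ of size $m\le k$, define the time series

$$
y_t=\frac{\tilde Y_{it}-\alpha_0V_{it}}{\tau},\qquad x_{S,t}=\frac1{\sqrt m}\sum_{j\in S}V_{jt}.
$$

Let $\Lambda_S$ be the likelihood ratio of $(x_S,y)$ for i.i.d. standard bivariate normal pairs with correlation $\rho_m=b\sqrt m/\tau$, against correlation zero.

**Definition 3.3 (Likelihood Screening).** Given a trial value of $(\alpha_0,b,\tau)$, compute $\Lambda_S$ and $q_m$ at that value from the first $T_0=T-2$ periods.

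1. Take $m=k$ if $q_k>q_1$, and $m=1$ otherwise. Set $z=I^m\wedge\exp\{T_0\,\partial_u\psi(1,r_m)\}$.
2. Say that an $m$-set $S$ *passes* for product $i$ if $\Lambda_S\ge z$.
3. For each $i$, choose a maximal family of pairwise disjoint passing sets. Put $(i,j)$ in $\mathcal A$ if $j$ belongs to one of them.

The trial value comes from a pilot on the full sample. Let $\check b$ be the estimator of $b$ under threshold screening, and let

$$
\check\alpha=N^{-1}\sum_{i,t}\tilde Y_{it}V_{it},\qquad \check\tau=\Big(N^{-1}\sum_{i,t}\tilde Y_{it}^2-\check\alpha^2\Big)_+^{1/2}.
$$

If $T\ge I^{1/5}$, set $\widehat\gamma_{\rm LS}=k\check b$. Otherwise, round $(\check\alpha,\check b,\check\tau)$ to the nearest point of $T^{-2}\mathbb Z^3$. Let $\widehat\gamma_{\rm LS}$ be the product score estimator with likelihood screening at that point, or zero if the point does not give $0<r<1$.

**Theorem 3.3 (Upper Bound).** *Let Assumption 3.4 hold. For every $\epsilon>0$ there is a constant $\bar c_\epsilon$, depending only on $(\epsilon,k,K)$, such that for all $I>k$ and $T\ge4$,*

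$$
\mathrm P\Big(|\widehat\gamma_{\rm LS}-\gamma_0|>\bar c_\epsilon\sqrt{T/J}\Big)\le\epsilon .
$$

#### 3.3.2 Optimality

**Theorem 3.4 (Lower Bounds).** *Fix $\theta_*$ in the interior of $\Theta$ and evaluate $J$ at $\theta_*$. There are constants $c,\bar c,I_0$, depending only on $(\theta_*,k,K)$, such that the following hold under Assumption 3.4 for all $I\ge I_0$ and $T\ge1$.*

*(a) For every estimator $\tilde\gamma$, there are admissible sets and a $\theta\in\Theta$ with $\|\theta-\theta_*\|\le1/T$ under which*

$$
\mathrm P\Big(|\tilde\gamma-\gamma_0|\ge\frac{c}{T\sqrt J}\Big)\ge\frac13 .
$$

*(b) For every rule that names one product $\widehat j_i$ for each $i$, there are admissible sets under which, at $\theta_*$,*

$$
\frac1I\sum_i\mathrm P(\widehat j_i\in C_i)\le\bar c\sqrt{J/I}.
$$

Moving $\theta$ by $1/T$ changes $J$ by a bounded factor. The local minimax rate therefore lies between $T^{-1}J^{-1/2}$ and $T^{1/2}J^{-1/2}$. One estimator attains the upper bound at every $\theta$.

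**Corollary 3.1 (Panel Length).** *Let $I\to\infty$, and define*

$$
\lambda_0=\frac{k}{\ell(r)/2+r/(1-r)},\qquad \lambda_*=\frac{2k}{\ell(r)} .
$$

*(a) Uniformly consistent estimation of $\gamma_0$ is possible if and only if $T\to\infty$.*

*(b) If $T<\lambda_0\log I$, the local minimax rate is $(1-r/k)^{T/2}$ up to powers of $T$.*

*(c) If $T/\log I\to\lambda\in(0,\infty)$, the rate is $I^{-\chi(\lambda)/2+o(1)}$, where*

$$
\chi(\lambda)=1-\min_{m\in\{1,k\}}\ \max_{0\le u\le1}\{mu-\lambda\psi(u,r_m)\}.
$$

*(d) $\chi(\lambda)>0$ for every $\lambda>0$, and $\chi(\lambda)=1$ if and only if $\lambda\ge\lambda_*$. For $\lambda<\lambda_*$, the bound in Theorem 3.4(b) tends to zero.*

In case (b), adding products does not improve the rate, while each additional period improves it by a fixed factor. For $k\ge2$, the screening rule changes with panel length. It examines single products in short panels and whole sets of competitors near $\lambda_*$.

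**Example 2 (One Competitor).** Let $k=1$ and $r=1/2$. Finding the competitors requires $T\approx2.89\log I$. At $T\approx0.74\log I$, about a quarter of that length, the elasticity is already estimable at a rate of about $I^{-0.26}$. Aggregation gives $(\log I)^{-1/2}$.

## 4 First Stage Conditions and Scope

### 4.1 First Stage Conditions

Theorem 3.2 shows that a short panel demands more of the first stage than a long one. Three cases are useful.

- **Long panels.** If $T\ge\bar c\log I$, the last term is $O(N^{-1/2})$. The usual condition $\mathbf m_N\mathbf l_N\lesssim N^{-1/2}$ then gives the root-$N$ rate.
- **Accurate pooled first stages.** If $\mathbf m_N\vee\mathbf l_N\lesssim I^{-1/2}$, the error is $O(N^{-1/2}+I^{-1}+e^{-cT})$ at every panel length.
- **A known pricing rule.** The sales reduced form contains the expected prices of the unknown competitors, so $\mathbf l_N$ need not be small. If $\mathbf m_N=0$, any bounded error in the sales forecast still gives $O(N^{-1/2}+\sqrt I e^{-cT})$.

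### 4.2 Scope

The lower bound is for exact residuals, and we do not claim that the factors involving $\sqrt I$ in Theorem 3.2 are sharp. We also leave open the exact power of $T$ in the Gaussian rate.

The lower bound allows competition to be non-reciprocal. If the catalogue is known to split into closed groups, our upper bounds apply, but we have not proved them optimal. Finally, identity (2.2) uses the equal weights of the leave-one-out average and uncorrelated price residuals. The rates also require $\gamma_0$ to be bounded away from zero.

## A Notation

We write $|\cdot|$ for the Euclidean norm of a vector or the size of a set, and $\|\cdot\|_F$ for the Frobenius norm. Let $\Pi=\alpha_0\mathrm{Id}+B$. By Assumptions 3.2 and 3.3,

$$
\xi_{ijt}=B_{ij}+\varepsilon_{ijt}+\zeta_{ijt},\qquad \varepsilon_{ijt}=\delta^Y_{it}\delta^P_{jt},\qquad \mathbb E[\zeta_{ijt}\mid\Phi_t]=0. \tag{A.1}
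$$

Given $\Phi_t$, the variable $\xi_{ijt}$ is a product of two sub-Gaussian variables. It is therefore sub-exponential, with a uniformly bounded norm.

For the Gaussian arguments, fix a product and label the other $n=I-1$ products by $[n]$. Here $V_j\in\mathbb R^T$ is the time series of product $j$. Let $Q$ be the law under which $y,V_1,\dots,V_n$ are independent standard normal vectors. When the competitor set is $C$, their law $P_C$ has $Q$-density $\Lambda_C$. Set $\Lambda_\emptyset=1$. For every $S\subset[n]$,

$$
(y,(V_j)_{j\in S})\ \text{ has $Q$-density }\ \Lambda_{S\cap C}\ \text{ under }P_C. \tag{A.2}
$$

Indeed, if $m=|S\cap C|$, the conditional law of $y$ given $(V_j)_{j\in S}$ is $N(\rho_mx_{S\cap C},(1-r_m)\mathrm{Id})$.

Now let $S\subset C$ have size $m\ge1$. Diagonalizing the bivariate normal density gives

$$
\log\Lambda_S=\frac T2\ell(r_m)+\frac{\rho_m}2\sum_t(a_{+,t}^2-a_{-,t}^2),\qquad a_{\pm,t}=\frac{x_{S,t}\pm y_t}{\sqrt{2(1\pm\rho_m)}}. \tag{A.3}
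$$

Under $P_C$ the $a_{\pm,t}$ are independent standard normal. Hence

$$
\mathbb E_{P_C}\Lambda_S^u=e^{T\psi(u,r_m)},\qquad 0\le u\le1. \tag{A.4}
$$

Let $P^u$ be the law proportional to $\Lambda_S^u\,dP_C$. Under $P^u$, the $a_{\pm,t}$ are independent centered normal with variances $1/(1\mp u\rho_m)$. The conditional law of $x_C$ given $(x_S,y)$ is the same as under $P_C$.

On $\Theta$, every $r_m$ is bounded away from zero and one. In particular, $\psi$ is bounded and Lipschitz on the relevant domain. Changing $T$ by $O(1)$, or $r$ by $O(1/T)$, thus changes each $q_m$ by a bounded factor.

Finally, define

$$
\mathcal E_C=\{\Lambda_S\le I^{|S|}\text{ for all }S\subset C\},\qquad \eta_C=\sum_{\emptyset\ne S\subset C}\big(1\wedge I^{-|S|}\Lambda_S\big).
$$

Here $\subset$ allows equality. Note that $1_{\mathcal E_C^c}\le\eta_C$.

## B Proofs

The proofs use the lemmas stated in Appendix C.

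### Proof of Theorem 3.1

Condition on $\Phi_{T_0+1}$ throughout.

**Step 1: Rate.** Suppress $(i,j)$. By (A.1) and $B(B-b)=0$,

$$
\xi_s(\xi_{s+1}-b)=\xi_s\zeta_{s+1}+(B-b)\zeta_s+\{\xi_s\varepsilon_{s+1}+(B-b)\varepsilon_s\}. \tag{B.1}
$$

Sum over $\mathcal A$. Each of the first two terms is a martingale difference in $h$. Apply Lemma C.1 with $G_{ij}=\xi_{ijs}1_{\mathcal A}$ in period $s+1$, and with $G_{ij}=(B_{ij}-b)1_{\mathcal A}$ in period $s$. Since $\mathbb E\xi_{ijs}^2\lesssim1$, both terms have second moment $O(A)$. The term in braces has mean absolute value $O(\mathbf m_N\mathbf l_N)$ for each pair.

Similarly, $D_h=bM+\sum_{\mathcal A}(\zeta_{ijs}+\varepsilon_{ijs})$, and Lemma C.1 applies with $G=1_{\mathcal A}$. Therefore

$$
\mathbb E\Big|\sum_hR_h(b)\Big|+\mathbb E\Big|\sum_hD_h-HbM\Big|\lesssim\sqrt{HA}+H|\mathcal A|\mathbf m_N\mathbf l_N=HM\Delta. \tag{B.2}
$$

Before truncation, the estimation error is $\sum_hR_h(b)/\sum_hD_h$. By Markov's inequality, $|\sum_hD_h|\ge H|b|M/2$ outside an event of probability $O(\Delta)$. Truncation cannot increase the error and bounds it by $2K$. Part (a) follows from (B.2).

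**Step 2: Normal limit.** Under the conditions of (b), the $R_h(b)$ are i.i.d. with mean zero, and $A\asymp|\mathcal A|$. Lemma C.1 and Minkowski's inequality give

$$
\mathbb ER_h(b)^4\lesssim\mathbb E\Big(\sum_{\mathcal A}w_{ij}(1+\xi_{ijs}^2)\Big)^2\lesssim|\mathcal A|^2 .
$$

For a lower bound on the variance, condition on $\Phi_{s+1}$ and $V_{s+1}$:

$$
\mathbb ER_h(b)^2\ge K^{-2}\sum_i\mathbb E\Big(\sum_{j:(i,j)\in\mathcal A}\xi_{ijs}V_{j,s+1}\Big)^2=K^{-2}\sum_{\mathcal A}\mathbb E\xi_{ijs}^2\ge K^{-4}|\mathcal A|.
$$

The kurtosis is thus bounded uniformly over lists. The Berry–Esseen theorem for the numerator and Chebyshev's inequality for the denominator give $\mathcal T(b)\to_dN(0,1)$.

**Step 3: Diameter.** We have $R_h(x)=R_h(b)+(b-x)D_h$. So $|\mathcal T(x)|\le z_0$ implies

$$
|x-b|\Big\{\Big|\sum_hD_h\Big|-z_0\Big(\sum_hD_h^2\Big)^{1/2}\Big\}\le\Big|\sum_hR_h(b)\Big|+z_0\Big(\sum_hR_h(b)^2\Big)^{1/2}.
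$$

The right side is $O_P(HM\Delta)$. Also, $\sum_hD_h^2=O_P(H(M^2+A))=o_P(H^2M^2)$. By (B.2), the expression in braces equals $H|b|M(1+o_P(1))$. ∎

### Proof of Theorem 3.2

For $|v|\le c$, we have $\mathbb E[e^{v\zeta_{ijt}}\mid\Phi_t]\le e^{\bar cv^2}$. Iterating and applying Chernoff's bound gives

$$
\mathrm P\Big(\Big|T_0^{-1}\sum_{t\le T_0}\zeta_{ijt}\Big|\ge\frac1{4K}\Big)\le2e^{-cT}.
$$

Outside this event, (A.1) shows that $(i,j)$ is retained if and only if it is a link. Markov's inequality applied to the number of missed links gives $\mathrm P(M<Ik/2)\le4e^{-cT}$. Since $\sum_i\kappa_i\le KI$,

$$
\mathbb E|\mathcal A|\lesssim I+I^2e^{-cT},\qquad \mathbb EA\lesssim I+\omega^2I^2e^{-cT}.
$$

Apply Theorem 3.1(a) on $\{M\ge Ik/2\}$, with $H\asymp T$, and use Jensen's inequality:

$$
\mathbb E|\widehat\gamma-\gamma_0|\lesssim e^{-cT}+N^{-1/2}+\omega e^{-cT/2}+\mathbf m_N\mathbf l_N(1+Ie^{-cT}).
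$$

The result follows because $\omega+I\mathbf m_N\mathbf l_N=(1+\sqrt I\mathbf m_N)(1+\sqrt I\mathbf l_N)$. ∎

### Proof of Theorem 3.3

If $T\ge I^{1/5}$, Theorem 3.2 gives a risk of order at most $I^{-1/2}\le J^{-1/2}$. If $T$ is bounded, so is $J$, and the claim follows from truncation. We may therefore assume that $T<I^{1/5}$ and that $T$ exceeds a large constant depending on $\epsilon$.

**Step 1: Pilot.** The vector $(\tilde Y_{it})_i$ has covariance $\Sigma=\Pi\Pi'+\sigma^2\mathrm{Id}$. We have $\|\Pi\|_F^2\lesssim I$ and

$$
\|BB'\|_F^2=b^4\sum_{i,i'}|C_i\cap C_{i'}|^2\le b^4k\sum_jd_j^2\lesssim I.
$$

Hence $\|\Sigma\|_F^2\lesssim I$. The variance formula for Gaussian quadratic forms then gives $\mathbb E|\check\alpha-\alpha_0|+\mathbb E|\check\tau-\tau|\lesssim N^{-1/2}$. Together with Theorem 3.2, this bounds the mean error of the pilot by $O(T^{-5/2})$.

With probability $1-O(T^{-1/2})$, the rounded pilot is therefore one of at most $125$ deterministic grid points within $2T^{-2}$ of the truth in each coordinate. By a union bound and Markov's inequality, it suffices to prove

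$$
\mathbb E|\widehat\gamma-\gamma_0|\lesssim\sqrt{T/J} \tag{B.3}
$$

for each such fixed trial value. Fix one. From now on, $y$, $\Lambda_S$, $q_m$, $m$ and $z$ refer to that value and to $T_0$ periods. By Appendix A, $Iq\asymp J$.

**Step 2: Change of parameter.** Fix $i$, and let $P'=P_{C_i}$ be the law of $(y,(V_j)_{j\ne i})$ when the trial value is true. Under both $P'$ and the actual law $\mathrm P$, the $y_t$ are conditionally independent normal variables given $(V_j)_{j\ne i}$, with means proportional to $x_{C_i,t}$. An error in $\alpha_0$ only adds independent noise. The two slopes, and the two variances, differ by $O(T^{-2})$.

The log likelihood ratio is thus $O(T^{-2})(T+|y|^2+|x_{C_i}|^2)$. Under either law, $|y|^2+|x_{C_i}|^2>T^2$ has probability at most $e^{-cT^2}$. So for every event $E$ determined by $(y,(V_j)_{j\ne i})$,

$$
\mathrm P(E)\lesssim P'(E)+e^{-cT^2},\qquad P'(E)\lesssim\mathrm P(E)+e^{-cT^2}. \tag{B.4}
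$$

Let $p$ be the $P'$-probability that a fixed $m$-subset of $C_i$ passes. By Lemma C.3,

$$
q/\sqrt T\lesssim pz/I^m\le q. \tag{B.5}
$$

Since $q\ge1/I$ and $1\le z\le e^{\bar cT}$, we have $p\ge p/z\ge e^{-\bar cT}$ after enlarging $\bar c$. The additive terms in (B.4) can therefore be absorbed in every use below.

**Step 3: Number of links.** Let $X_i$ indicate that a fixed $m$-subset of $C_i$ passes. If it does, maximality forces some chosen set to meet it. Hence $M\ge\sum_iX_i$.

By (B.4), $\mathbb EX_i\asymp p$. The variables $X_i$ and $X_{i'}$ are independent unless $\{i\}\cup C_i$ meets $\{i'\}\cup C_{i'}$. There are at most $\sum_j(1+d_j)^2\lesssim I$ such ordered pairs. So $\operatorname{Var}(\sum_iX_i)\lesssim Ip$, and $\mathrm P(M<cIp)\lesssim1/(Ip)$.

Let $\bar a$ be the largest expected number of pairs retained for a single product. Then $\mathbb EA\le KI\bar a$, and Theorem 3.1(a) with $H=1$ gives

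$$
\mathbb E|\widehat\gamma-\gamma_0|\lesssim\frac{1+\sqrt{I\bar a}}{Ip}. \tag{B.6}
$$

**Step 4: Length of the list.** A set $S$ disjoint from $C_i$ passes with $P'$-probability $Q(\Lambda_S\ge z)\le p/z$.

Suppose $m=1$. Then $\bar a\lesssim p+Ip/z\lesssim Ip/z$, because $z\le I$. The right side of (B.6) is of order at most $(pz)^{-1}+(pz)^{-1/2}$. By (B.5), $pz\gtrsim J/\sqrt T$. Since $J\ge1$, this proves (B.3).

Suppose $m=k\ge2$. Then $q_k>q_1$, so $z=I^k$ by Lemma C.2(a). The expected number of passing sets disjoint from $C_i$ is $O(p)$. Among the chosen sets, at most $k$ meet $C_i$, and there are none unless some set passes. For a $k$-set $S$ with $|S\cap C_i|=v$, (A.2) gives

$$
P'(\Lambda_S\ge I^k,\ \mathcal E_{C_i})\le I^vQ(\Lambda_S\ge I^k)\le I^{v-k}p.
$$

There are at most $\binom kvI^{k-v}$ such sets. By Lemma C.4(a) and $p\le q$,

$$
P'(\text{some set passes})\le P'(\mathcal E_{C_i}^c)+2^kp\lesssim q.
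$$

Hence $\bar a\lesssim q$. By (B.5), $Ip\gtrsim J/\sqrt T$. Substituting in (B.6) proves (B.3). ∎

### Proof of Theorem 3.4

Draw the $C_i$ independently and uniformly among the $k$-subsets of $[I]\setminus\{i\}$. Each $d_j$ is binomial with mean $k$, so $\mathbb Ed_j^2\le k(k+1)$. By Markov's inequality, the sets are admissible with probability at least $9/10$.

**Step 1: Part (a).** Hold $\alpha_0$ and $\tau$ at their values under $\theta_*$. Let $b$ range over $[b_*,b_*+\epsilon]$, where $\epsilon=c_1/(T\sqrt J)$, and set $\sigma^2=\tau^2-kb^2$. For small $c_1$, this path stays in $\Theta$ and within $1/T$ of $\theta_*$. Along it, $J$ changes by a bounded factor.

The law of the prices does not depend on $b$. Under the prior, the series $y$ of the $I$ products are independent given all prices. Each has conditional density $L$, defined in Lemma C.4, with respect to the standard normal law. By Lemma C.4(b), the Fisher information for $b$ in the full mixture $\bar P_b$ is

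$$
\mathcal I(b)=I\,\mathbb E_Q[\dot L^2/L]\lesssim T^2J.
$$

For small $c_1$, it follows that

$$
\mathrm{TV}(\bar P_{b_*},\bar P_{b_*+\epsilon})\le\frac12\int_{b_*}^{b_*+\epsilon}\sqrt{\mathcal I(b)}\,db\le\frac1{10}.
$$

At one of the two endpoints, any estimator of $\gamma_0$ thus errs by at least $k\epsilon/2$ with mixture probability at least $9/20$. Inadmissible sets account for at most $1/10$ of this. Some admissible configuration therefore has error probability at least $7/20>1/3$.

**Step 2: Part (b).** Given all data, the posterior probability that $j\in C_i$ is $L_j/L$, with $L_j$ as in Lemma C.4. By part (c) of that lemma, under the prior,

$$
\mathrm P(\widehat j_i\in C_i)\le\mathbb E_Q\max_jL_j\lesssim\sqrt q .
$$

Conditioning the prior on admissibility multiplies this bound by at most $10/9$. Average over $i$, and choose a configuration at which the average does not exceed its prior mean. ∎

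### Proof of Corollary 3.1

Part (a) follows from Theorems 3.2 and 3.4(a), since $J\le(1-r)^{-T}$. For (b), the condition $T<\lambda_0\log I$ says that $T\partial_u\psi(1,r)<k\log I$. Lemma C.2(a) then gives $J=(1-r/k)^{-T}$. Part (c) follows by taking logarithms in (3.1).

For (d), the bound $\psi(u,r_1)\ge u\ell(r_1)/2$ gives $\chi(\lambda)\ge1\wedge\{\lambda\ell(r_1)/2\}>0$. The function $mu-\lambda\psi(u,r_m)$ is concave in $u$ and vanishes at zero. Its maximum is therefore zero exactly when $m\le\lambda\ell(r_m)/2$. Since $\ell(r)/k\ge\ell(r/k)$, this holds for some $m\in\{1,k\}$ exactly when $\lambda\ge\lambda_*$. For smaller $\lambda$, we have $J/I=I^{\chi(\lambda)-1+o(1)}\to0$. ∎

## C Supplementary Lemmas

**Lemma C.1 (Bilinear Forms).** *Under Assumptions 3.1–3.3, every $\Phi_t$-measurable matrix $G$ with zero diagonal satisfies*

$$
\mathbb E\Big[\Big(\sum_{i\ne j}G_{ij}\zeta_{ijt}\Big)^4\,\Big|\,\Phi_t\Big]^{1/2}\lesssim\sum_{i\ne j}w_{ij}G_{ij}^2 .
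$$

*The same bound therefore holds for the conditional second moment.*

**Lemma C.2 (Subset Sizes).** *Let $1\le m\le k$.*

*(a) If $T\partial_u\psi(1,r_m)<m\log I$, then $q_m\le q_1=I^{-1}(1-r_1)^{-T}$.*

*(b) In all cases, $q_m\le q$.*

**Lemma C.3 (Passing Probability).** *Let $S\subset C$ have size $m\ge1$. Set $z=I^m\wedge e^{T\partial_u\psi(1,r_m)}$ and $p=P_C(\Lambda_S\ge z)$. For $T\ge\bar c$,*

$$
q_m/\sqrt T\lesssim pz/I^m\le q_m .
$$

**Lemma C.4 (Information in One Product).** *With sums over $k$-subsets of $[n]$, define*

$$
L=\binom nk^{-1}\sum_C\Lambda_C,\qquad L_j=\binom nk^{-1}\sum_{C\ni j}\Lambda_C,\qquad W_C=T+|x_C|^2+|y|^2 .
$$

*Let $\dot L$ be the derivative of $L$ in $b$, with $\alpha_0$ and $\tau$ held fixed.*

*(a) $P_C(\mathcal E_C^c)\le\mathbb E_{P_C}\eta_C\lesssim q$ and $\mathbb E_{P_C}[W_C^2\eta_C]\lesssim T^2q$.*

*(b) For $I\ge I_0(k)$, $\mathbb E_Q[\dot L^2/L]\lesssim T^2q$.*

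*(c) For $I\ge I_0(k)$, $\mathbb E_Q\max_jL_j\lesssim\sqrt q$.*

## D Proofs for Section C

### Proof of Lemma C.1

Condition on $\Phi_t$ and drop $t$. We use two standard bounds for a vector $X$ with independent, centered, uniformly sub-Gaussian coordinates:

$$
\|a'X\|_{L^4}\lesssim|a|,\qquad \|X'FX-\mathbb EX'FX\|_{L^4}\lesssim\|F\|_F .
$$

The second is the moment form of the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1).

By Cauchy–Schwarz, every vector $a$ satisfies

$$
|B'a|^2\le b^2\sum_jd_j\sum_{i:j\in C_i}a_i^2=b^2\sum_i\kappa_ia_i^2 .
$$

Hence $|\Pi'a|^2\lesssim\sum_i\kappa_ia_i^2$. The sum in the lemma equals

$$
\{V'\Pi'GV-\operatorname{tr}(\Pi'G)\}+U'G(V+\delta^P)+V'\Pi'G\delta^P+(\delta^Y)'GV .
$$

Apply the two bounds, conditioning first on $V$ in the second term. The squared $L^4$ norm of the sum is at most a constant times

$$
\sum_{i,j}\kappa_iG_{ij}^2+\sum_i\kappa_i(G\delta^P)_i^2+|G'\delta^Y|^2. \tag{D.1}
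$$

For any $G$, Cauchy–Schwarz bounds (D.1) by $\omega^2\sum\kappa_iG_{ij}^2$.

Suppose instead that $G$ is supported on links. Each row has at most $k$ nonzero entries, and column $j$ has at most $d_j$. Moreover, $d_j\le\kappa_i$ whenever $j\in C_i$. So (D.1) is at most $(1+k\mathbf m_N^2+\mathbf l_N^2)\sum\kappa_iG_{ij}^2$. Splitting $G$ into its entries on and off the links completes the proof. ∎

### Proof of Lemma C.2

(a) We have $\partial_u\psi(1,x)=\ell(x)/2+x/(1-x)$, and its ratio to $x$ is increasing. The hypothesis therefore also gives $T\partial_u\psi(1,r_1)<\log I$. Since $\psi$ is convex in $u$, both $q_1$ and $q_m$ are attained at $u=1$. Thus

$$
\log\frac{q_m}{q_1}=T\{\ell(r_m)-\ell(r_1)\}-(m-1)\log I\le\frac{m-1}m\Big\{\frac{Tr_m}{1-r_m}-m\log I\Big\}\le0 .
$$

(b) Substituting $v=u\sqrt m$ gives

$$
-\log q_m=\max_{0\le v\le\sqrt m}\Big\{v\,a(m)-\frac T2\ell(v^2r_1)\Big\}, \tag{D.2}
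$$

where

$$
a(m)=\sqrt m\log I-\frac{T\ell(mr_1)}{2\sqrt m}=\sqrt m\Big(\log I-\frac{Tr_1}2\Big)-\frac T2\sum_{j\ge2}\frac{r_1^j}{j}\,m^{j-1/2}.
$$

If $\log I\le Tr_1/2$, then $a(1)<0$ and $q_1=1$, so the claim holds. Otherwise $a$ is concave on $[1,k]$, and either $a(m)\ge a(1)$ or $a(m)\ge a(k)$.

In the first case, (D.2) gives $q_m\le q_1$. In the second, we may assume that the hypothesis of (a) fails. The concave objective in (D.2) then has a nonpositive derivative at $v=\sqrt m$. Extending its domain to $[0,\sqrt k]$ does not change the maximum, and so $q_m\le q_k$. ∎

### Proof of Lemma C.3

For $0\le u\le1$, we have

$$
I^{-m}z\,1\{\Lambda_S\ge z\}\le1\wedge I^{-m}\Lambda_S\le(I^{-m}\Lambda_S)^u .
$$

Taking expectations and using (A.4) gives the upper bound.

If $m\log I\le T\ell(r_m)/2$, then $z=I^m$ and $q_m=1$. By (A.3), $\log\Lambda_S$ is symmetric about $T\ell(r_m)/2$, so $p\ge1/2$.

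Otherwise, the minimizer $u\in(0,1]$ in (3.1) satisfies $T\partial_u\psi(u,r_m)=\log z$, and either $u=1$ or $z=I^m$. Under $P^u$, the variable $\log(\Lambda_S/z)$ is a sum of $T$ centered i.i.d. terms. Their variances are bounded above and away from zero, and their third absolute moments are bounded. By the Berry–Esseen theorem, for a sufficiently large constant $c_2$ and all large $T$,

$$
P^u\big(0\le\log(\Lambda_S/z)\le c_2\big)\gtrsim T^{-1/2}.
$$

Undoing the tilt gives $p\gtrsim T^{-1/2}z^{-u}e^{T\psi(u,r_m)}$. Hence

$$
pz/I^m\gtrsim T^{-1/2}q_m(z/I^m)^{1-u}=T^{-1/2}q_m .\qquad∎
$$

### Proof of Lemma C.4

**Step 1: Part (a).** Fix $S\subset C$ of size $m$, and let $u$ attain $q_m$. For any nonnegative variable $X$, (A.4) gives

$$
\mathbb E_{P_C}\big[X\,(1\wedge I^{-m}\Lambda_S)\big]\le\mathbb E_{P_C}\big[X\,(I^{-m}\Lambda_S)^u\big]=q_m\,\mathbb E_{P^u}X .
$$

Under $P^u$, the pairs $(x_{C,t},y_t)$ are centered normal with uniformly bounded variances. Thus $\mathbb E_{P^u}W_C^2\lesssim T^2$. Take $X=1$ and $X=W_C^2$, sum over $S$, and apply Lemma C.2(b).

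**Step 2: A truncated variance bound.** For a function $f_C=f(x_C,y)$ of polynomial growth, define

$$
F[f]=\binom nk^{-1}\sum_C\Lambda_Cf_C1_{\mathcal E_C}.
$$

Under $Q$ and given $y$, this is a U-statistic in $V_1,\dots,V_n$. Fix $S\subset C$ of size $m\ge1$, and write $V_S=(V_j)_{j\in S}$. By (A.2),

$$
g_m:=\mathbb E_Q[\Lambda_Cf_C1_{\mathcal E_C}\mid y,V_S]=\Lambda_S\,\mathbb E_{P_C}[f_C1_{\mathcal E_C}\mid y,V_S].
$$

This vanishes unless $\Lambda_S\le I^m$. Since $y$ has the same law under $Q$ and $P_C$, Jensen's inequality gives

$$
\mathbb E_Q[g_m^2\mid y]\le\mathbb E_{P_C}\big[\Lambda_S1\{\Lambda_S\le I^m\}f_C^2\mid y\big]\le I^m\,\mathbb E_{P_C}[f_C^2\eta_C\mid y]. \tag{D.3}
$$

Two independent uniform $k$-sets share exactly $m$ elements with probability $\pi_m\lesssim I^{-m}$. For such a pair, the product of the two summands of $F[f]$ has conditional mean $\mathbb E_Q[g_m^2\mid y]$. Disjoint sets give conditionally independent summands. Therefore

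$$
\operatorname{Var}_Q(F[f]\mid y)\le\sum_{m=1}^k\pi_m\mathbb E_Q[g_m^2\mid y]\lesssim\mathbb E_{P_C}[f_C^2\eta_C\mid y]. \tag{D.4}
$$

For $I\ge I_0(k)$, the same argument applies with $n-k$ in place of $n$.

**Step 3: The event $L\ge1/4$.** Let $\varphi_C=\partial_b\log\Lambda_C$. Then $|\varphi_C|\lesssim W_C$. Differentiating $\mathbb E_Q[\Lambda_C\mid y]=1$ gives $\mathbb E_{P_C}[\varphi_C\mid y]=0$.

Write $\dot L=F[\varphi]+F^c$, where $F^c$ is the corresponding sum with $1_{\mathcal E_C^c}$. By Cauchy–Schwarz,

$$
(F^c)^2/L\le\binom nk^{-1}\sum_C\Lambda_C\varphi_C^21_{\mathcal E_C^c}.
$$

Hence $\mathbb E_Q[(F^c)^2/L]\le\mathbb E_{P_C}[\varphi_C^2\eta_C]$.

Next, $\mathbb E_Q[F[\varphi]\mid y]=-\mathbb E_{P_C}[\varphi_C1_{\mathcal E_C^c}\mid y]$. With (D.4) and Jensen's inequality, this gives $\mathbb E_QF[\varphi]^2\lesssim\mathbb E_{P_C}[\varphi_C^2\eta_C]$. By part (a),

$$
\mathbb E_Q\big[(\dot L^2/L)\,1\{L\ge1/4\}\big]\le8\,\mathbb E_QF[\varphi]^2+2\,\mathbb E_Q[(F^c)^2/L]\lesssim T^2q .
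$$

**Step 4: The event $L<1/4$.** By Cauchy–Schwarz and symmetry, for any fixed $C$,

$$
\mathbb E_Q\big[(\dot L^2/L)\,1\{L<1/4\}\big]\le\mathbb E_{P_C}\big[\varphi_C^2\,1\{L<1/4\}\big]. \tag{D.5}
$$

Let $L^-$ be the average of $\Lambda_{C'}1_{\mathcal E_{C'}}$ over the $k$-sets $C'$ disjoint from $C$. For $I\ge I_0(k)$, at least half of all $k$-sets are disjoint from $C$. So $L<1/4$ implies $L^-<1/2$.

Under $P_C$ and given $y$, the variable $L^-$ is independent of $\varphi_C$ and has the same law as under $Q$. Its conditional mean is $1-P_C(\mathcal E_C^c\mid y)$. Its conditional variance is bounded by (D.4) with $f=1$. Hence

$$
P_C(L^-<1/2\mid y)\le4\,\mathbb E_Q[(L^--1)^2\mid y]\lesssim\mathbb E_{P_C}[\eta_C\mid y].
$$

Given $y$, the vector $x_C$ is $N(\rho_ky,(1-r)\mathrm{Id})$ under $P_C$. Thus $\mathbb E_{P_C}[\varphi_C^2\mid y]\lesssim(T+|y|^2)^2$. The right side of (D.5) is therefore at most a constant times

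$$
\mathbb E_{P_C}\big[(T+|y|^2)^2\eta_C\big]\lesssim T^2q .
$$

Together with Step 3, this proves (b).

**Step 5: Part (c).** Let $F_j=\binom nk^{-1}\sum_{C\ni j}\Lambda_C1_{\mathcal E_C}$. Then

$$
\mathbb E_Q\max_jL_j\le P_C(\mathcal E_C^c)+\Big(\sum_j\mathbb E_QF_j^2\Big)^{1/2}.
$$

A pair of sets with $m$ common elements appears in exactly $m$ of the squares $F_j^2$. By (D.3) with $f=1$ and part (a),

$$
\sum_j\mathbb E_QF_j^2=\sum_{m=1}^km\,\pi_m\,\mathbb E_Qg_m^2\lesssim q .
$$

Since $P_C(\mathcal E_C^c)\lesssim q\le\sqrt q$, the claim follows. ∎
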